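# Nothing After the Third Frame: Exact Limits of Unwindowed Order Prediction for Reversibility in Finite Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned about the reversibility of actions by predicting the chronological order of sampled states, the surrogate task of Grinsztajn et al. (2021). We consider finite, fully observed episodic MDPs under a stationary policy, with Bayes-optimal classifiers trained on states ("frames") drawn from whole episodes. For every such process and every state $s$, we describe, up to boundary points, all vectors of probabilities of returning to $s$ that are consistent with the classifiers' outputs. With two frames these vectors fill a box, so the known upper bound is the only constraint. With three frames they form a line segment starting at the origin. Further frames change nothing. Triples therefore give the best possible upper bound on reversibility, and without further assumptions no number of frames gives a positive lower bound.

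If the dynamics are deterministic and every action has probability at least $\rho$, the triple bound is within a factor $1/\rho$ of the truth, and no order-based bound achieves a factor below $1/\rho-3$. Pairs cannot match this at any fixed accuracy. We construct two deterministic $N$-state environments whose pairwise log-odds all agree within $\delta$, although the uniform policy undoes a given action with probability at least $\delta^2/200$ in one and at most $2^{1-N}$ in the other.

## 1 Introduction

We study how much temporal order can say about whether an action will be undone. Grinsztajn et al. [1] train a classifier to tell which of two states came first, and use its confidence to penalize or block actions. Their Theorem 2 supports this in one direction: a transition that is confidently ordered is rarely reversed. For safe control, the opposite direction matters just as much. One would like an action that passes the test to be reversible, or at least more reversible than an action that fails it.

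There are two natural ways to look for such a guarantee. One is to use the classifier's output on all pairs of states, rather than only on the transition at hand. The other is to sort three or more frames, as is common in video representation learning. We settle both for exact classifiers in finite episodic MDPs, when the policy is stationary and frames are sampled without a window.

We make three contributions. 1) We show that the whole pairwise classifier imposes no constraint on the return probabilities to a state beyond an inequality found in the proof of [1]. 2) We show that a third frame determines these probabilities up to a common factor, we find the range of that factor, and we prove that more frames never narrow it. 3) For deterministic environments in which every action has probability at least $\rho$, we obtain a two-sided guarantee from triples with a nearly optimal constant, and an exponential lower bound for pairs known to fixed accuracy.

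## 2 Related Work

**Reversibility from the arrow of time.** Rahaman et al. [2] learn a function of the state that tends to increase along trajectories. Grinsztajn et al. [1] prove that precedence is at least half the return probability $h$. The transient case of their proof contains the stronger bound $h/(1+h)$, which is the easy inclusion in our Theorem 1. Sorstkins et al. [3] discuss practical weaknesses of precedence and replace it by direct counts of returns. We know of no earlier description of the return probabilities that are consistent with an order classifier.

**Ordering as a pretext task.** Verifying or sorting the order of several frames is an established technique in video learning [4, 5]. Agrawal et al. [6] give conditions under which pairwise order prediction selects time-irreversible features. These works concern representations, whereas our target is a probability of return.

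**Identifiability.** We take from Liu et al. [7] the viewpoint of asking what an optimal self-supervised predictor identifies. For masked prediction in discrete hidden Markov models, they show that pairwise tasks can fail where three adjacent tokens identify the parameters. Pemmasani [8] studies what occupation times reveal about a finite chain. Our predictor outputs only an ordering, and an ambiguity remains for any number of frames.

**Potential matrices.** Our constructions prescribe a matrix of expected visits and recover a chain from it. Two ideas come from the theory of inverse M-matrices [9, 10]: such matrices obey path product inequalities, and a positive matrix becomes one when its diagonal is enlarged enough. Here the column of $s$ must also be pushed to its extreme while every ordering probability is preserved.

## 3 Reversibility and Temporal Order

**Episodic chains.** A stationary policy $\pi$ induces a transition matrix $P$ on the finite set $S$ of non-terminal states. The mass missing from a row is the probability of ending the episode. Let $\mu$ be the initial distribution. We call $(\mu,P)$ an *episodic chain* if episodes end almost surely and every state is visited with positive probability. We write

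$$m=\mu\sum_{j\ge0}P^j,\qquad H=\sum_{j\ge1}P^j .$$

Let $v(x)$ be the probability of ever visiting $x$, and $h(x,y)$ the probability of visiting $y$ at a positive time when starting from $x$. Two states are in the same *class* if they are equal or each can reach the other.

**Reversibility profile.** Fix a state $s$ with class $C$, and let $Y=C\setminus\{s\}$. The policy-dependent reversibility [1] of an action $a$ played by $\pi$ is

$$\phi_\pi(s,a)=\Pr(s\mid s,a)+\sum_{y\in Y}\Pr(y\mid s,a)\,h(y,s).$$

We call $(h(y,s))_{y\in Y}$ the *profile* of $s$. Transitions that leave $C$ are never reversed, and pairs already detect them. We therefore assume $Y\neq\emptyset$.

**Ordering $k$ frames.** For a word $x_1\dots x_k$ over $S$, define

$$W(x_1\dots x_k)=\mathbb E\,\#\{t_1<\dots<t_k:\ s_{t_1}=x_1,\dots,s_{t_k}=x_k\}.$$

Suppose that we pool the $k$-frame subsequences of many episodes, draw one and shuffle it. The Bayes-optimal classifier gives each ordering of the drawn states a probability proportional to its weight $W$. For $k=2$ this is the precedence estimator of [1], in the counting form of their Lemma 1. We also use its odds:

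$$\psi_\pi(y,x)=\frac{W(yx)}{W(yx)+W(xy)},\qquad R(y,x)=\frac{W(yx)}{W(xy)}.$$

The empirical reversibility $\bar\phi_\pi(s,a)$ of [1] is the mean of $\psi_\pi(y,s)$ over the next state $y$.

**Definition 1.** Two episodic chains on $S$ are *$k$-equivalent* if, for every multiset of at most $k$ states, there is $c>0$ such that $W'=cW$ on all orderings of that multiset. Given a chain, $\mathcal I_k$ is the set of profiles of $s$ over all chains that are $k$-equivalent to it.

Thus $\mathcal I_k$ is what remains possible once the classifiers on up to $k$ frames are known exactly.

**Remark 1.** Every episodic chain arises from an MDP in which the action at $s$ selects the next state and actions elsewhere have no effect. In that MDP, $\phi_\pi(s,a)$ equals the policy-independent reversibility $\phi(s,a)=\sup_\pi\phi_\pi(s,a)$. The impossibility results of Section 4 therefore apply to $\phi$ too.

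**Lemma 1.** *In an episodic chain, $W(x_1\dots x_k)=m(x_1)\prod_{i<k}H(x_i,x_{i+1})$. If $H(x,y)>0$, then*

$$R(y,x)=\omega(x,y)\,h(y,x),\qquad\text{where}\quad \omega(x,y)=\frac{v(y)}{v(x)h(x,y)}\ge1. \tag{1}$$

Proofs are in Appendix A. The factor $\omega(x,y)$ is large when most episodes that visit $y$ never go from $x$ to $y$. It makes transitions into commonly visited states look reversible.

## 4 Limits of Reversibility Estimation via Ordering

### 4.1 Two Frames

Let $B(y)=\min\{1,R(y,s)\}$ for $y\in Y$.

**Theorem 1.** *For every episodic chain,*

$$\prod_{y\in Y}\big(0,B(y)\big)\ \subseteq\ \mathcal I_2\ \subseteq\ \prod_{y\in Y}\big(0,B(y)\big].$$

The bound $h\le\min\{1,R\}$ is thus optimal on every instance, even for a method that reads the whole precedence matrix. Moreover, every ranking of the states of $Y$ by return probability is consistent with that matrix. Appendix A.2 also gives a version of the construction for windowed precedence.

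**Example.** Episodes start at $x$, which leads to $s$ with probability $\varepsilon$ and otherwise terminates. At $s$, two equally likely actions lead to $x$ and to $y$. From $y$, the chain returns to $s$ with probability $1/2$ and otherwise terminates. The two actions have reversibility $\varepsilon$ and $1/2$. Since $h(s,x)=2/3$, Eq. (1) gives them empirical reversibility $3/5$ and $1/3$. Any threshold that admits the second action also admits the first, however small $\varepsilon$ is.

### 4.2 Three Frames and Beyond

Show the classifier two copies of $s$ and one state $y\in C$, and ask whether $y$ came second or last. By Lemma 1, the odds are

$$r(y):=\frac{W(sys)}{W(ssy)}=\frac{H(y,s)}{H(s,s)}=\frac{h(y,s)}{h(s,s)}. \tag{2}$$

The factor $\omega$ has disappeared, so triples give the profile up to scale. Longer sequences do not fix that scale.

**Theorem 2.** *Two episodic chains that are 3-equivalent are $k$-equivalent for every $k$.*

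It remains to find which scales are possible. We add symbols $\circ$ and $\bullet$ for the start and end of an episode, with $H(\circ,z)=m(z)$ and $H(x,\bullet)=1$ for $x,z\in S$. Inside a word, these symbols are dropped.

**Definition 2.** A pair $(x,z)$ with $x\in S\cup\{\circ\}$ and $z\in S\cup\{\bullet\}$ is *admissible* if $H(x,s)H(s,z)>0$ and at least one of $x,z$ lies in $C$. We set

$$b=\max_{(x,z)\text{ admissible}}\frac{H(x,s)H(s,z)}{(1+H(s,s))\,H(x,z)},\qquad \Phi(y)=\frac{h(y,s)}{b}\quad(y\in Y).$$

For $x,z\in S$, the fraction is the share of expected visits from $x$ to $z$ that follow an intermediate visit to $s$. So $b$ measures how close $s$ is to being a bottleneck. Although $\Phi$ is defined through $h$, it can be computed from the classifiers.

**Lemma 2.** *We have $0<b\le1$. Moreover, $\Phi(y)$ is the minimum over admissible pairs of*

$$\frac{H(y,s)H(x,z)}{H(x,s)H(s,z)}=
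\begin{cases}
\dfrac{r(y)}{r(z)}\,\dfrac{W(xzs)}{W(xsz)} & \text{if } z\in C,\\[3mm]
\dfrac{r(y)}{r(x)}\,\dfrac{W(sxz)}{W(xsz)}\,\dfrac{W(xs)}{W(sx)} & \text{if } x\in C.
\end{cases}\tag{3}$$

We can now state our main result.

**Theorem 3.** *For every episodic chain and every $k\ge3$,*

$$\{\lambda\Phi:\ 0<\lambda<1\}\ \subseteq\ \mathcal I_k\ \subseteq\ \{\lambda\Phi:\ 0<\lambda\le1\}.$$

The upper end of the segment says that $\Phi$ is the smallest upper bound on return probabilities that unwindowed order prediction can justify. The pairwise bound $B(y)$ retains only two terms of the minimum in (3), namely $(\circ,y)$ and $(y,\bullet)$. The bound $\Phi$ is exact when $b=1$. This happens in the example above, where every path from $x$ to $y$ goes through $s$.

The lower end says that no output of the classifiers certifies a positive level of reversibility. To see why, keep each frame independently with probability $q$ and discard empty episodes. The result is an episodic chain with $H'=qH$ and $m'\propto m$. For each $k$, it produces exactly the same distribution of training tuples. Yet its return probabilities $qH(y,s)/(1+qH(s,s))$ tend to zero with $q$.

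## 5 Deterministic Environments

The chains built for Theorems 1 and 3 have some very unlikely transitions. We now exclude these. Call an episodic chain *$\rho$-regular* if every nonzero entry of $P$ is at least $\rho$. This holds when the dynamics are deterministic and $\pi(a\mid x)\ge\rho$ everywhere, which is the condition on the policy used in Proposition 1 of [1].

### 5.1 Triples Give a Two-Sided Guarantee

Let $\Phi_0(y)=r(y)/\max_{x\in Y}r(x)$.

**Theorem 4.** *In a $\rho$-regular chain, for every $y\in Y$,*

$$h(y,s)\le\Phi(y)\le\Phi_0(y)\le h(y,s)/\rho .$$

*Conversely, for $0<\rho\le1/3$, there is a deterministic MDP with two policies, each giving every action probability at least $\rho$, whose chains are $k$-equivalent for all $k$ and whose values of $h(y,s)$ differ by a factor of at least $1/\rho-3$.*

The guarantee does not depend on the number of states or the length of the return path. It is also stable: if each $\log r(x)$ is known within $\delta$, then $\Phi_0$ is known within a factor $e^{2\delta}$.

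### 5.2 Pairs of Fixed Accuracy Do Not

**Theorem 5.** *Let $0<\delta<1$ and $N\ge2\lceil\log_2(5/\delta)\rceil+2$. There are two deterministic episodic MDPs with the same $N$ non-terminal states, start state and four actions, and an action $a$ that leads from $s$ to the same state in both, such that under the uniform policy:*

1. *$|\log R(x,y)-\log R'(x,y)|\le\delta$ for all states $x,y$;*
2. *$\bar\phi_\pi(s,a)=1/2$ in both MDPs;*
3. *$\phi_\pi(s,a)\le2^{1-N}$ in the first and $\phi_\pi(s,a)\ge\delta^2/200$ in the second.*

Hence any rule that estimates reversibility from all pairwise log-odds, given to a fixed accuracy, errs by a factor $2^{\Omega(N)}$ on one of the two. Triple log-odds of the same accuracy give a constant factor. This compares classifiers of equal accuracy, and is not a statement about sample sizes.

Pairs do retain a guarantee on average along a trajectory, and its rate can be found exactly.

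**Proposition 1.** *Consider a $\rho$-regular chain with a single start state, and let $\Lambda>1$. On any feasible path of $L$ transitions from the start, at most $L\log(1/\rho)/\log\Lambda$ transitions have $\omega\ge\Lambda$. For every $\rho\le1/2$, $N\geq2$ and multiple $L$ of $N$, some deterministic MDP attains this bound with $\Lambda=\rho^{-N}$.*

The path need not be typical for $\pi$, so the bound also covers a controller that filters the actions of $\pi$. However, the fraction of transitions whose reversibility is overestimated by a factor $\Lambda$ decays only as $1/\log\Lambda$.

## 6 Conclusion

In finite episodic chains, unwindowed pairs confine the reversibility profile to a box, triples confine it to a segment, and longer sequences add nothing. For safety, this means that passing a pairwise test does not certify that an action is likely to be undone. In deterministic environments with enough exploration, exact triple odds do provide such a certificate.

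**Scope.** Our limits concern the outputs of order classifiers on fully observed states. A learner that also uses transition counts or elapsed times can learn more. We have not characterized ordering three or more frames inside a finite window. We also leave open whether the *exact* precedence matrix of a $\rho$-regular chain determines its profile up to a factor depending only on $\rho$.

## References

[1] N. Grinsztajn, J. Ferret, O. Pietquin, P. Preux, M. Geist. There is no turning back: A self-supervised approach for reversibility-aware reinforcement learning. NeurIPS, 2021.

[2] N. Rahaman, S. Wolf, A. Goyal, R. Remme, Y. Bengio. Learning the arrow of time. arXiv:1907.01285, 2019.

[3] A. Sorstkins, O. Tariq, M. Bilal. Learning to undo: Rollback-augmented reinforcement learning with reversibility signals. arXiv:2510.14503, 2025.

[4] I. Misra, C. L. Zitnick, M. Hebert. Shuffle and learn: Unsupervised learning using temporal order verification. ECCV, 2016.

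[5] H.-Y. Lee, J.-B. Huang, M. Singh, M.-H. Yang. Unsupervised representation learning by sorting sequences. ICCV, 2017.

[6] M. Agrawal, H. Lang, M. Offin, L. Gazit, D. Sontag. Leveraging time irreversibility with order-contrastive pre-training. AISTATS, 2022.

[7] B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: A parameter identifiability view. arXiv:2202.09305, 2022.

[8] A. Pemmasani. What the occupation law of a finite Markov chain determines: Time reversal and principal minors. arXiv:2611.14587, 2026.

[9] C. R. Johnson, R. L. Smith. Positive, path product, and inverse M-matrices. Linear Algebra and its Applications, 2007.

[10] C. Dellacherie, S. Martínez, J. San Martín. *Inverse M-Matrices and Ultrametric Matrices.* Springer, 2014.

## Appendix A: Proofs

We use two facts repeatedly. First, the strong Markov property at the first visit to $y$ gives

$$H(x,y)=h(x,y)\,(1+H(y,y)),\qquad m(y)=v(y)\,(1+H(y,y)). \tag{4}$$

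Second, the support $\Sigma=\{(x,z)\in S^2:H(x,z)>0\}$ is a transitive relation. If a matrix $M$ vanishes outside $\Sigma$, so do its positive powers. So does $M(I+M)^{-1}$ whenever it exists, because by the Cayley–Hamilton theorem it is a polynomial in $M$ without constant term.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* For fixed times $t_1<\dots<t_k$, the probability of seeing $x_1,\dots,x_k$ at those times is

$$(\mu P^{t_1})(x_1)\prod_{i<k}P^{t_{i+1}-t_i}(x_i,x_{i+1}).$$

Summing over $t_1\ge0$ and all positive gaps gives the product formula. By (4),

$$W(xy)=v(x)\,h(x,y)\,(1+H(x,x))(1+H(y,y)),$$

which gives the identity in (1). Finally, $v(x)h(x,y)$ is the probability of visiting $x$ and later $y$, which is at most $v(y)$. ∎

Since $m>0$, we have $W(xz)>0$ exactly on $\Sigma$. Hence 2-equivalent chains have the same $\Sigma$, the same classes and the same admissible pairs.

*Lemma 2.* Put $h(\circ,s)=v(s)$. By (4), the fraction defining $b$ equals $h(x,s)H(s,z)/H(x,z)$. For $z\in S$, its numerator counts only those visits to $z$ that follow the first visit to $s$, so the fraction lies in $(0,1]$. For $z=\bullet$, it equals $h(x,s)\in(0,1]$. Dividing $h(y,s)=H(y,s)/(1+H(s,s))$ by this fraction gives the left side of (3).

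The right side follows from (2) and the two identities

$$\frac{W(xzs)}{W(xsz)}=\frac{H(x,z)H(z,s)}{H(x,s)H(s,z)}\quad(z\in C),\qquad
\frac{W(sxz)}{W(xsz)}\,\frac{W(xs)}{W(sx)}=\frac{H(x,z)}{H(s,z)}\quad(x\in C).$$

Both are instances of the product formula, including when $x=\circ$ or $z=\bullet$. All weights involved are positive. ∎

### A.2 Proof of Theorem 1

A 2-equivalent chain has the same class $C$ and the same odds $R$. Eq. (1) then gives the second inclusion.

For the first, fix $t_y\in(0,B(y))$ for each $y\in Y$, and let $\varepsilon>0$ be small. Define a matrix $A$ by $A(x,z)=W(xz)$, except that for $y\in Y$,

$$A(y,s)=t_y\,(1+\varepsilon W(ss)),\qquad A(s,y)=A(y,s)/R(y,s).$$

For every $x,z$, the pair $(A(x,z),A(z,x))$ is a positive multiple of $(W(xz),W(zx))$. The matrix

$$Q=\varepsilon A(I+\varepsilon A)^{-1}=\varepsilon A+O(\varepsilon^2)$$

vanishes outside $\Sigma$ and is positive on $\Sigma$ for small $\varepsilon$.

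Let $\nu(s)=1$, let $\nu=\varepsilon$ on $Y$, and let $\nu=\sqrt\varepsilon$ outside $C$. Define

$$P'(x,z)=Q(x,z)\frac{\nu(z)}{\nu(x)},\qquad 
\mu'(z)=\nu(z)^2\Big(1-\sum_xQ(x,z)\frac{\nu(x)}{\nu(z)}\Big).$$

**This is an episodic chain.** We have $\nu(z)/\nu(x)\le\varepsilon^{-1/2}$ unless $x\in Y$ and $z=s$. So, as $\varepsilon\to0$, the entry $P'(y,s)$ tends to $t_y<1$ for $y\in Y$, and every other entry tends to $0$. In the same way, the sum in $\mu'(z)$ tends to $t_z/R(z,s)<1$ for $z\in Y$, and to $0$ otherwise. For small $\varepsilon$, therefore, $P'$ is nonnegative with row sums below one, and $\mu'>0$. We normalize $\mu'$ to have total mass one.

**It has the required odds and profile.** By construction, $\mu'$ is proportional to $\nu^2(I-P')$, so $m'\propto\nu^2$. Since $\sum_{j\ge1}Q^j=\varepsilon A$, we have $H'(x,z)=\varepsilon A(x,z)\nu(z)/\nu(x)$. Thus $W'(xz)\propto\nu(x)\nu(z)A(x,z)$, and the two chains are 2-equivalent. By (4),

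$$h'(y,s)=\frac{A(y,s)}{1+\varepsilon W(ss)}=t_y .\qquad∎$$

**Windowed precedence.** Fix a window $w$, and suppose that every ordered pair of states can occur at a lag between $1$ and $w$. Define $W$, $R$, $B$ and $A$ from the windowed counts $m(x)\sum_{j=1}^wP^j(x,z)$. Let $f(\zeta)=\zeta+O(\zeta^2)$ be the analytic inverse of $\zeta+\dots+\zeta^w$ near $0$, and take $Q=f(\varepsilon A)$.

The estimates above are unchanged, and now $\sum_{j=1}^wQ^j=\varepsilon A$. The new chain therefore has exactly the same windowed precedence. Also $h'(y,s)\to t_y$, since $h'(y,s)$ lies between $P'(y,s)$ and the sum of row $y$. So every point of the open box is a limit of profiles consistent with the windowed classifier.

### A.3 Proof of Theorem 2

The relation $\Sigma$ determines which words have positive weight. In such a word, each letter can reach all later letters. The letters of one class are therefore contiguous, and the order of the classes is forced.

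It follows that two positive words with the same multiset of letters are connected by swaps of adjacent, distinct letters of one class. By transitivity of $\Sigma$, each such swap keeps the weight positive.

Consider a swap of $x$ and $y$, with left neighbour $x_-$ and right neighbour $x_+$. The product formula gives

$$\frac{W(\cdots x_-\,x\,y\,x_+\cdots)}{W(\cdots x_-\,y\,x\,x_+\cdots)}
=\frac{W(x_-xy)}{W(x_-yx)}\cdot\frac{W(xyx_+)}{W(yxx_+)}\cdot\frac{W(yx)}{W(xy)} .$$

This also holds when a neighbour is absent. The right side is the same in 3-equivalent chains. Hence so is the ratio of the weights of any two positive orderings of a multiset. ∎

### A.4 Proof of Theorem 3

By Lemma 2, a 3-equivalent chain has the same $\Phi$. Its profile is $b'\Phi$ with $0<b'\le1$, which proves the second inclusion.

For the first, fix $\lambda\in(0,1)$ and put

$$\theta=\frac{\lambda}{b\,(1+H(s,s))}.$$

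Then $\theta H(y,s)=\lambda\Phi(y)$ for $y\in Y$, and

$$\theta H(x,s)H(s,z)\le\lambda H(x,z)\quad\text{for every admissible }(x,z). \tag{5}$$

The pair $(s,\bullet)$ gives $\theta H(s,s)<1$. So $d=\theta/(1-\theta H(s,s))$ is positive, and $d/(1+dH(s,s))=\theta$.

**Step 1: weaken the links between classes.** Let $0<\eta<1$. For $x,z\in S$, set $G(x,z)=H(x,z)$ if they are in the same class, and $G(x,z)=\eta H(x,z)$ otherwise. Set $G(\circ,z)=m(z)$ and $G(x,\bullet)=1$. We claim that, for small $\eta$,

$$\theta G(x,s)G(s,z)<G(x,z)\quad\text{whenever }(x,z)\ne(\circ,\bullet)\text{ and }G(x,z)>0. \tag{6}$$

We may assume that the left side is nonzero. There are three cases.

- If $(x,z)$ is admissible, both sides carry the same power of $\eta$, and (5) applies.
- If $x,z\in S\setminus C$, the left side is $O(\eta^2)$ and the right side is at least $\eta H(x,z)$.
- If one of $x,z$ is a start or end symbol and the other is in $S\setminus C$, the left side is $O(\eta)$ and the right side is constant.

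Fix $\eta$ satisfying (6). In matrix products below, $G$ denotes its $S\times S$ part.

**Step 2: rescale the columns.** Let $D$ be diagonal, with entry $d$ at $s$ and $\varepsilon>0$ elsewhere. Define

$$P'=GD(I+GD)^{-1}=G(I+DG)^{-1}D,\qquad \mu'=mD(I+GD)^{-1}=m(I+DG)^{-1}D .$$

At $\varepsilon=0$, the matrix $DG=d\,e_sG(s,\cdot)$ has rank one, where $e_s$ is the unit column vector at $s$. Hence

$$(I+DG)^{-1}=I-\theta\,e_sG(s,\cdot)\qquad\text{at }\varepsilon=0.$$

The inverses therefore exist for small $\varepsilon$. As $\varepsilon\to0$,

$$\begin{aligned}
\big[G(I+DG)^{-1}\big](x,z)&\to G(x,z)-\theta G(x,s)G(s,z),\\
\big[m(I+DG)^{-1}\big](z)&\to m(z)-\theta\,m(s)G(s,z),\\
\textstyle\sum_zP'(x,z)&\to d\,G(x,s)\,(1-\theta H(s,s))=\theta G(x,s).
\end{aligned}$$

By (6), the first limit is positive on $\Sigma$, the second is positive, and the third is below one. Outside $\Sigma$, $P'$ vanishes because $GD$ does. So for small $\varepsilon>0$, after normalizing $\mu'$, the pair $(\mu',P')$ is an episodic chain.

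**Step 3: compare the two chains.** Since $I-P'=(I+GD)^{-1}$, we have $H'=GD$ and $m'=c\,mD$ for some $c>0$. The two chains have the same positive words. A positive word that meets $j$ classes changes class exactly $j-1$ times, so

$$W'(x_1\dots x_k)=c\,\eta^{\,j-1}\Big(\prod_iD(x_i,x_i)\Big)W(x_1\dots x_k).$$

The factor depends only on the multiset of letters. The chains are therefore $k$-equivalent for every $k$. Finally, (4) gives, for $y\in Y$,

$$h'(y,s)=\frac{d\,H(y,s)}{1+d\,H(s,s)}=\theta H(y,s)=\lambda\Phi(y).\qquad∎$$

### A.5 Proof of Theorem 4

By (2), $\Phi_0(y)=h(y,s)/\max_{x\in Y}h(x,s)$. The pairs $(x,\bullet)$ with $x\in Y$ are admissible, so $1\ge b\ge\max_{x\in Y}h(x,s)$. Since $C$ is a class with at least two states, some $x\in Y$ has $P(x,s)>0$. For this state, $h(x,s)\ge\rho$. The three inequalities follow.

For the converse, take $S=\{s,y\}$ with a uniform start. Each state has three actions: go to $s$, go to $y$, and stop. Let the policy play them with probabilities $p$, $p$ and $1-2p$. The visited states are independent and uniform, and independent of the episode length. So all orderings of a multiset have the same positive weight, whatever $p\in(0,1/2)$ is.

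On the other hand, $h(y,s)=p/(1-p)$. Both $p=\rho$ and $p=(1-\rho)/2$ give every action probability at least $\rho$. The ratio of their return probabilities is

$$\frac{(1-\rho)^2}{\rho(1+\rho)}\ \ge\ \frac{1-3\rho}{\rho}.\qquad∎$$

### A.6 Proof of Theorem 5

**The first environment.** The ladder $E_N$ has states $1,\dots,N$ and starts at $1$. Its four actions are as follows.

- *Up* moves from $i$ to $i+1$, and wraps around from $N$ to $1$.
- Two *Down* actions move from $i$ to $i-1$, and end the episode from $1$.
- *Stay* does nothing.

Let $s=N$, and let $a$ be Up. Under the uniform policy, the ladder is a walk that steps down twice as often as up. By the gambler's ruin formula, $v(i)=\gamma_i:=1/(2^i-1)$. In particular, $\phi_\pi(s,a)=1/(2^N-1)\le2^{1-N}$.

Let $i<j$. The first visit to $j$ comes after the first visit to $i$, so $\omega(i,j)=1$ and $R(j,i)=h(j,i)$. From $j$, the walk wraps around before reaching $i$ with probability $(2^j-2^i)/(2^{N+1}-2^i)$. It is then at $1$, and misses $i$ with probability $1-\gamma_i$. With $\alpha_i=2^{i-N-1}$, this gives

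$$R(j,i)=F(\alpha_j,\alpha_i,\gamma_i),\qquad F(p,q,\gamma)=1-\frac{p-q}{1-q}\,(1-\gamma). \tag{7}$$

The formula also holds for $i=j$.

**The second environment.** Let $\ell=\lceil\log_2(5/\delta)\rceil$ and $c=\ell+1$. We modify $E_N$ at three states:

- at $c$, Stay leads to $N-\ell+1$;
- at $N-\ell+1$, both Down actions lead to $c$;
- at $N-\ell$, Up does nothing.

The states $c+1,\dots,N-\ell$ now form a dead-end corridor, which is entered from $c$ and almost surely left through $c$. Watched only on the other $2\ell+1$ states, the chain is exactly the ladder $E_{2\ell+1}$. Since $2^\ell\le10/\delta$, the reversibility of $a$ is

$$\frac1{2^{2\ell+1}-1}\ge\frac{\delta^2}{200}.$$

If $c\le i<j\le N-\ell$, then $\omega'(i,j)=1$ and $h'(j,i)=1$, so $R'(j,i)=1$. If $j$ is in the corridor and $x\ne c$ is outside it, then

$$v'(j)=v'(c)h'(c,j),\qquad h'(x,j)=h'(x,c)h'(c,j),\qquad h'(j,x)=h'(c,x).$$

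By (1), $R'(j,x)=R'(c,x)$. Corridor states thus have the same odds as $c$ against every state.

Define the nondecreasing map

$$\sigma(i)=\begin{cases}i& i\le\ell,\\ \ell+1&\ell<i\le N-\ell,\\ i-N+2\ell+1& i>N-\ell.\end{cases}$$

Applying (7) to $E_{2\ell+1}$, we obtain for all $i\le j$

$$R'(j,i)=F(\alpha'_j,\alpha'_i,\gamma'_i),\qquad \alpha'_i=2^{\sigma(i)-2\ell-2},\qquad \gamma'_i=\frac1{2^{\sigma(i)}-1}.$$

**Comparison.** For $i>N-\ell$ we have $\alpha_i=\alpha'_i$, and otherwise both lie in $[0,2^{-\ell-1}]$. For $i\le\ell$ we have $\gamma_i=\gamma'_i$, and otherwise both lie in $[0,2^{-\ell}]$.

On the convex set $\{0\le q\le p\le1/2,\ 0\le\gamma\le1\}$, the function $F$ takes values in $[1/2,1]$. Its three partial derivatives are bounded in absolute value by $2$, $2$ and $1/2$. Therefore, for $i\le j$,

$$|R(j,i)-R'(j,i)|\le\tfrac52\,2^{-\ell},\qquad |\log R(j,i)-\log R'(j,i)|\le5\cdot2^{-\ell}\le\delta .$$

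Exchanging $i$ and $j$ only changes the sign of the logarithms. Finally, $\gamma_1=\gamma'_1=1$ gives $R(N,1)=R'(N,1)=1$, so $\bar\phi_\pi(s,a)=1/2$ in both environments. ∎

### A.7 Proof of Proposition 1

Let $x_0,\dots,x_L$ be the path, so that $v(x_0)=1$ and $h(x_t,x_{t+1})\ge\rho$. The visit probabilities in (1) telescope:

$$\prod_{t<L}\omega(x_t,x_{t+1})=\frac{v(x_L)}{\prod_{t<L}h(x_t,x_{t+1})}\le\rho^{-L}.$$

Every factor is at least one, so at most $L\log(1/\rho)/\log\Lambda$ of them reach $\Lambda$.

For equality, take the cycle $1\to2\to\dots\to N\to1$, started at $1$. In each state the policy advances with probability $\rho$ and otherwise stops. Then $v(N)=\rho^{N-1}$ and $h(N,1)=\rho$, so $\omega(N,1)=\rho^{-N}$. The path that always advances uses this transition exactly $L/N$ times. ∎
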